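# A short proof of the oracle property for concave penalized linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwon, Kim, Kim and Lee (2024) showed that, with probability tending to one, the oracle least squares estimator is the only sparse local minimizer in concave penalized linear discriminant analysis. We give a short proof whose only outside ingredient is Bernstein's inequality. One differentiation shows that the objective increases along every sparse ray from the oracle estimator. One linear identity bounds both the error of that estimator and the gradient at it. The proof also weakens the hypotheses: the tuning parameter need only dominate $\sqrt{\log p/n}$, rather than this quantity times the number of signals, and two matrix norm conditions are dropped. A separate argument shows that the oracle estimator minimizes the objective over the whole space.

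Keywords: discriminant analysis, nonconvex penalty, oracle estimator, unique local minimizer, high dimension

## 1. Introduction

The direction vector of Fisher's Linear Discriminant Analysis (LDA) can be computed by regressing a coded class label on the input variables. When the number of variables $p$ exceeds the sample size $n$, a penalty can be added to this regression. Mai *et al.* (2012) proved selection consistency for the $\ell_1$-penalty. Kolar and Liu (2015) obtained sharp rates for it under an irrepresentable condition, using Gaussian sampling theory.

Concave penalties such as the SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) can reproduce the oracle Least Squares Estimator (LSE) exactly, but they may create many local minimizers. For linear regression, Kim and Kwon (2012) and Zhang and Zhang (2012) gave conditions under which only one of these is sparse. Loh and Wainwright (2017) proved uniqueness by a primal-dual witness construction. It uses a side constraint and requires the curvature of the loss to dominate the concavity of the penalty, and neither is assumed here.

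For the LDA, uniqueness is Theorem 1 of Kwon *et al.* (2024). Their proof imports three optimality lemmas from Kim and Kwon (2012) and four tail bounds from Mai *et al.* (2012), two of which concern inverses of random matrices. It then takes a union bound over all small supports and carries out two perturbation expansions.

This paper replaces that argument with three elementary steps. A lower bound on one derivative gives both local minimality and uniqueness. An entrywise bound on one sample covariance matrix supplies all the probability. A single identity then treats the signal and noise coordinates together. No subgradient conditions, perturbation of inverse matrices, or enumeration of supports is needed.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Sparse linear discriminant analysis

### 2.1. Population direction vector

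Let $(x_i,c_i)$, $i\le n$, be independent copies of $(X,C)$, where $\mathbf P(C=c)=\pi_c$ and $X\mid C=c\sim N(\mu_c,\Sigma)$ for $c\in\{0,1\}$, with $\Sigma$ positive definite. The dimension and the parameters may depend on $n$. Put $\theta=\mu_1-\mu_0\ne0$ and $v=\pi_0\pi_1=\mathrm{Var}(C)$. Then

$$X=\mu_0+C\theta+E,\qquad E\sim N(0,\Sigma)\text{ independent of }C,\tag{2.1}$$

so that $\mathrm{Cov}(X,C)=v\theta$ and $\Omega=\mathrm{Cov}(X)=\Sigma+v\theta\theta^T$.

Let $\mathcal S$ be the support of the Bayes direction $\beta^{\rm BS}=\Sigma^{-1}\theta$, let $\mathcal N$ be its complement, and let $q=|\mathcal S|$. With $s=\theta^T\Sigma^{-1}\theta$ we have $\Omega\beta^{\rm BS}=(1+vs)\theta$. Hence $\beta^{\rm OR}=\Omega^{-1}\theta$ satisfies

$$\beta^{\rm OR}=\frac{\beta^{\rm BS}}{1+vs},\qquad \mathrm{Var}(X^T\beta^{\rm OR})=\frac{s}{1+vs}\le\frac1v.\tag{2.2}$$

In particular, $\beta^{\rm OR}$ has support $\mathcal S$ and $\beta^{\rm OR}_{\mathcal S}=\Omega_{\mathcal{SS}}^{-1}\theta_{\mathcal S}$.

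### 2.2. Least squares formulation

Let $n_c$ and $\hat\mu_c$ be the size and sample mean of class $c$. Under our conditions both classes occur with probability tending to one, and we work on that event. Let $Z$ be the centered design matrix, and put

$$\hat\Omega=Z^TZ/n,\qquad \hat\theta=\hat\mu_1-\hat\mu_0,\qquad \hat v=n_0n_1/n^2.$$

With divisor $n$, the sample variance of $C$ is $\hat v$ and the sample covariance of $X$ and $C$ is $\hat v\hat\theta$. For the coded labels $y_i=(2c_i-1)n/n_{c_i}$,

$$Q(\beta):=\tfrac12\beta^T\hat\Omega\beta-\hat\theta^T\beta=\frac{\|y-Z\beta\|_2^2}{2n}-\frac1{2\hat v}.\tag{2.3}$$

The oracle LSE $\hat\beta^{\rm OR}$ minimizes $Q$ subject to $\beta_{\mathcal N}=0$. We write $g=\hat\Omega\hat\beta^{\rm OR}-\hat\theta$ for the gradient of $Q$ there, so that $g_{\mathcal S}=0$.

## 3. Concave penalized linear discriminant analysis

### 3.1. Concave penalized estimation

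Fix $a>0$ and write $x_+=\max\{x,0\}$. For $\lambda>0$ we consider the penalties that satisfy the following condition.

(J) $J_\lambda(t)=\int_0^tJ'_\lambda(u)\,du$, where $(\lambda-t/a)_+\le J'_\lambda(t)\le\lambda I(t\le a\lambda)$ for $t>0$.

Conditions (J1)–(J3) of Kwon *et al.* (2024) imply (J), continuity at the origin being understood as usual. Examples are the SCAD, the MCP, and the truncated $\ell_1$-penalty $\lambda\min\{t,a\lambda\}$. The objective is

$$L_\lambda(\beta)=Q(\beta)+\sum_{j=1}^pJ_\lambda(|\beta_j|).$$

Let $\Xi^\kappa_\lambda$ be the set of local minimizers $\beta$ of $L_\lambda$ on $\mathbb R^p$ with $\|\beta\|_0\le\kappa$, where $\|\beta\|_0$ counts the nonzero entries.

### 3.2. Optimality conditions

The following deterministic lemma gives existence and uniqueness together.

**Lemma 1.** *Assume (J), and let $\kappa\ge q$, $0<\rho\le1/a$ and $\delta=a\lambda/2$. Suppose that*

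$$h^T\hat\Omega h>\rho\|h\|_2^2\quad\text{whenever }0<\|h\|_0\le2\kappa,\tag{3.1}$$

$$\|g\|_\infty\le\rho\delta\quad\text{and}\quad\min_{j\in\mathcal S}|\hat\beta_j^{\rm OR}|\ge2\lambda/\rho+\delta.\tag{3.2}$$

*Then $\Xi_\lambda^\kappa=\{\hat\beta^{\rm OR}\}$, and $\hat\beta^{\rm OR}$ is the unique minimizer of $L_\lambda$ over $\{\beta:\|\beta\|_0\le\kappa\}$.*

**Remark 1.** Condition (3.1) is a sparse Riesz condition (Zhang, 2010). Condition (3.2) is a version, with some slack, of the uniqueness condition of Kim and Kwon (2012) as restated by Kwon *et al.* (2024). We claim no novelty for this criterion, or for the principle of comparing increments of $J'_\lambda$ with a sparse eigenvalue, which also appears in Zhang and Zhang (2012). For minimality over sparse vectors, see also Fan and Lv (2011). The slack lets all the conclusions follow from one inequality.

### 3.3. Oracle property

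#### 3.3.1. Notations

Let $r_n=\sqrt{\log(2p)/n}$ and $m_{\mathcal S}=\min_{j\in\mathcal S}|\beta_j^{\rm OR}|$. For a matrix $A$, let $\|A\|_\infty$ be its largest absolute row sum and, if $A$ is symmetric, let $\rho_{\min}(A)$ be its smallest eigenvalue. All limits are taken as $n\to\infty$.

#### 3.3.2. Oracle property

We use one regularity condition.

(A) There is a constant $b>0$ such that $v\ge b$, $\rho_{\min}(\Omega)\ge b$ and $\max_j\Omega_{jj}\le1/b$ for all $n$.

**Theorem 1.** *Assume (A), and let $\kappa\ge q$ and $\lambda$ satisfy*

$$\kappa r_n\to0,\qquad r_n=o(\lambda),\qquad\lambda=o(m_{\mathcal S}).\tag{3.3}$$

*Then, with probability tending to one, $\Xi_\lambda^\kappa=\{\hat\beta^{\rm OR}\}$ simultaneously for all penalties satisfying (J).*

This contains the theorem of Kwon *et al.* (2024), whose regularity condition is the following.

(C1) $\rho_{\min}(\Omega)$ is bounded away from zero, and $\|\Omega_{\mathcal{NS}}\Omega_{\mathcal{SS}}^{-1}\|_\infty$, $\|\Omega_{\mathcal{SS}}^{-1}\|_\infty$ and $\|\theta_{\mathcal S}\|_\infty$ are bounded.

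Their setting also has fixed class probabilities and bounded variances $\Sigma_{jj}$. The variance bound is implicit there and cannot be omitted; see Remark 2.

**Corollary 1.** (Kwon *et al.*, 2024, Theorem 1) *In that setting, assume (C1) and $2q\le\kappa\le n$. If*

$$\lambda=o(m_{\mathcal S}),\qquad\log p=o\left(\min\{n/\kappa^3,n\lambda^2/q^2\}\right),\qquad\min\{n/\kappa^2,n\lambda^2/q^2\}\to\infty,$$

*then $\mathbf P(\Xi_\lambda^\kappa=\{\hat\beta^{\rm OR}\})\to1$.*

Kwon *et al.* (2024) call $\hat\beta^{\rm OR}$ the global minimizer in the sense of this conclusion. By itself, the conclusion does not exclude a dense vector with a smaller objective value. The next result does. It is not used in the proofs of Theorem 1 and Corollary 1.

**Theorem 2.** *Under the conditions of Theorem 1, and hence under those of Corollary 1, $\hat\beta^{\rm OR}$ is the unique minimizer of $L_\lambda$ over $\mathbb R^p$ with probability tending to one.*

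**Remark 2.** (a) Lemma 4 of Kwon *et al.* (2024) asserts that $\mathbf P(|\hat\theta_j-\theta_j|\ge\epsilon)\le2\exp(-c_1n\epsilon^2)$ for small $\epsilon$, with a constant $c_1$. Given the labels, $\hat\theta_j-\theta_j$ is centered normal with variance at least $4\Sigma_{jj}/n$. Taking $\epsilon^2=\log4/(c_1n)$ shows that their lemma forces $\max_j\Sigma_{jj}=O(1)$.

(b) Without this bound the conclusion is false. Take $p=\kappa=2$, $\pi_1=1/2$, $\theta=(1,0)^T$, $\Sigma=\mathrm{diag}(1,n)$ and $\lambda=n^{-1/4}$, so that (C1) and the rate conditions hold. The residual $u=y-Z\hat\beta^{\rm OR}$ sums to zero and is independent of the second variable. Given $u$, therefore, $g_2\sim N(0,\|u\|_2^2/n)$, and $\|u\|_2^2/n\to16/5$ in probability. Thus $|g_2|>\lambda$ with probability tending to one, in which case $\hat\beta^{\rm OR}$ is not a local minimizer.

## 4. Concluding remarks

The oracle property follows from monotonicity along rays and entrywise concentration of a sample covariance matrix. This route replaces $\kappa^3\log p=o(n)$ by $\kappa^2\log p=o(n)$ and removes both matrix norm bounds in (C1). It also removes the factor $q$ from the lower bounds on $\lambda$ and $m_{\mathcal S}$, so these bounds now have the order familiar from linear regression. We have not tried to optimize the remaining requirement $q^2\log p=o(n)$, which is stronger than the sample size condition of Kolar and Liu (2015) for the $\ell_1$-penalty.

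## Appendix

Throughout, $\hat\beta=\hat\beta^{\rm OR}$. We use Bernstein's inequality in the following form (Vershynin, 2018, Lemma 2.7.7, Exercise 2.7.10 and Corollary 2.8.3). Suppose that $\mathbf E e^{U^2/K^2}\le2$ and $\mathbf E e^{W^2/K^2}\le2$. Then, for $0<t\le K^2$, the average of $n$ independent copies of $UW$ differs from $\mathbf E(UW)$ by more than $t$ with probability at most $2\exp(-c_0nt^2/K^4)$, where $c_0>0$ is an absolute constant.

**Proof of Lemma 1.** Since $\rho\le1/a$, condition (J) gives

$$\rho(2\delta-u)_+\le J'_\lambda(u)\le(2\lambda-\rho u)_+,\qquad u>0.$$

Fix $h\in\mathbb R^p$. The function $\varphi(t)=L_\lambda(\hat\beta+th)$ is locally Lipschitz, and for almost every $t>0$,

$$\varphi'(t)=t\,h^T\hat\Omega h+\sum_jD_j,\qquad D_j=g_jh_j+\frac{d}{dt}J_\lambda(|\hat\beta_j+th_j|).$$

We have $\hat\beta_j=0$ on $\mathcal N$ and $g_j=0$ on $\mathcal S$. Hence, by (3.2),

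$$\begin{aligned}
D_j&\ge|h_j|\{-\rho\delta+\rho(2\delta-t|h_j|)\}=-\rho|h_j|(t|h_j|-\delta),&&j\in\mathcal N,\\
D_j&\ge-|h_j|(2\lambda-\rho|\hat\beta_j|+\rho t|h_j|)_+\ge-\rho|h_j|(t|h_j|-\delta)_+,&&j\in\mathcal S.
\end{aligned}\tag{A.1}$$

Therefore

$$\varphi'(t)\ge t\,h^T\hat\Omega h-\rho\sum_j|h_j|(t|h_j|-\delta)_+.\tag{A.2}$$

If $\|h\|_\infty\le\delta$, the sum vanishes for $t\le1$, so $\varphi(1)\ge\varphi(0)$. Thus $\hat\beta$ is a local minimizer, and it lies in $\Xi_\lambda^\kappa$ because $q\le\kappa$.

Now let $\beta\ne\hat\beta$ with $\|\beta\|_0\le\kappa$, and take $h=\beta-\hat\beta$. By (A.2) and (3.1), $\varphi'(t)\ge t(h^T\hat\Omega h-\rho\|h\|_2^2)>0$ almost everywhere. So $L_\lambda$ strictly decreases along the segment from $\beta$ to $\hat\beta$. Hence $\beta$ is not a local minimizer, and $L_\lambda(\beta)>L_\lambda(\hat\beta)$. □

**Proof of Theorem 1.** Fix any constant $0<\rho\le\min\{b/2,1/a\}$. We verify (3.1) and (3.2), neither of which depends on the choice of penalty. List the indices in $\mathcal S$ first, and define the nonrandom matrix

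$$T=\begin{pmatrix}\Omega_{\mathcal{SS}}^{-1}&0\\-\Omega_{\mathcal{NS}}\Omega_{\mathcal{SS}}^{-1}&I\end{pmatrix},\quad\text{so that}\quad
\mathrm{Cov}(TX)=\begin{pmatrix}\Omega_{\mathcal{SS}}^{-1}&0\\0&\Omega_{\mathcal{NN}}-\Omega_{\mathcal{NS}}\Omega_{\mathcal{SS}}^{-1}\Omega_{\mathcal{SN}}\end{pmatrix}.$$

First, we bound the sampling error. By (A) and (2.2), each of the $2p+2$ coordinates of

$$V=(X,\;TX,\;X^T\beta^{\rm OR},\;C)$$

has variance at most $1/b$. By (2.1), each centered coordinate is $\alpha(C-\pi_1)$ plus an independent centered normal variable, and $\alpha^2v\le1/b$. Since $v\ge b$, these centered coordinates and the constant $1$ satisfy the hypothesis of Bernstein's inequality with some $K=K(b)$.

Apply the inequality to all $(2p+3)^2$ pairs of these variables, with $t$ a large multiple of $r_n\to0$. A union bound shows that the sample covariance matrix of $V$ has largest entrywise error $O_P(r_n)$. Let $\epsilon$ be the largest absolute entry of

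$$\hat\Omega-\Omega,\qquad T(\hat\Omega-\Omega),\qquad T(\hat\Omega-\Omega)\beta^{\rm OR},\qquad\hat\theta-\theta,\qquad T(\hat\theta-\theta).$$

The first three are blocks of that error matrix. The vectors $\hat\theta$ and $T\hat\theta$ are sample covariances with $C$ divided by $\hat v$, where the population covariances are bounded and $v\ge b$. Hence $\epsilon=O_P(r_n)$. By (3.3), we may work on the event $\kappa\epsilon<b/4$.

Second, (3.1) holds on this event, because $0<\|h\|_0\le2\kappa$ implies

$$h^T\hat\Omega h\ge b\|h\|_2^2-\epsilon\|h\|_1^2\ge(b-2\kappa\epsilon)\|h\|_2^2>\rho\|h\|_2^2.$$

Third, let $d=\hat\beta-\beta^{\rm OR}$. Since $g_{\mathcal S}=0$ and $d_{\mathcal N}=0$, we have $Tg=g$ and $T\Omega d=d$. Together with $\Omega\beta^{\rm OR}=\theta$, this gives

$$g-d=T(g-\Omega d)=T(\hat\Omega-\Omega)d+T(\hat\Omega-\Omega)\beta^{\rm OR}-T(\hat\theta-\theta).$$

The vectors $g$ and $d$ have disjoint supports, so $\eta=\|g-d\|_\infty$ equals $\max\{\|g\|_\infty,\|d\|_\infty\}$. The identity yields $\eta\le q\epsilon\eta+2\epsilon$. As $q\epsilon<b/4<1/2$, we obtain $\eta\le4\epsilon=o_P(\lambda)$.

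Finally, $\|g\|_\infty\le\eta$, $\min_{j\in\mathcal S}|\hat\beta_j|\ge m_{\mathcal S}-\eta$ and $m_{\mathcal S}/\lambda\to\infty$. So (3.2) holds with probability tending to one, and Lemma 1 applies. □

The lower block of $TX$ is the residual of the noise variables on the signal variables, as used by Wainwright (2009). Multiplying by a population inverse before applying entrywise concentration is familiar from the debiased LASSO (Javanmard and Montanari, 2014).

**Proof of Corollary 1.** From $\theta=\Omega\beta^{\rm OR}$ we get $\theta_{\mathcal N}=\Omega_{\mathcal{NS}}\Omega_{\mathcal{SS}}^{-1}\theta_{\mathcal S}$, so (C1) bounds $\|\theta\|_\infty$. Hence $\Omega_{jj}=\Sigma_{jj}+v\theta_j^2$ is bounded and (A) holds. The rate conditions give $\kappa r_n\to0$ and $qr_n=o(\lambda)$, so (3.3) holds. □

**Proof of Theorem 2.** Here we also use Theorem 1 of Raskutti *et al.* (2010). It states that if $G$ has $m$ independent $N(0,\Sigma)$ rows, then with probability at least $1-c'e^{-cm}$, for absolute constants $c,c'>0$,

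$$\frac{\|Gh\|_2}{\sqrt m}\ge\frac14\|\Sigma^{1/2}h\|_2-9\sqrt{\max_j\Sigma_{jj}\,\frac{\log p}{m}}\;\|h\|_1\quad\text{for all }h\in\mathbb R^p.$$

Given the labels, the within-class scatter matrix $n(\hat\Omega-\hat v\hat\theta\hat\theta^T)$ is distributed as $G^TG$ with $m=n-2$. Also $|\hat\theta^Th|\ge|\theta^Th|-\epsilon\|h\|_1$. Square both bounds, using that $x\ge w-z$ implies $x^2\ge w^2/2-z^2$ for $x,w,z\ge0$. With probability tending to one, $\hat v\ge v/2$ and $m\ge n/2$, and so

$$h^T\hat\Omega h\ge\tfrac1{64}h^T\Omega h-\tau\|h\|_1^2\ge2\rho\|h\|_2^2-\tau\|h\|_1^2\quad\text{for all }h,\tag{A.3}$$

where $\tau=81r_n^2/b+\epsilon^2=O_P(r_n^2)$ and $\rho=\min\{b/128,1/a\}$. By the proof of Theorem 1, we may also assume (3.1) and (3.2) with this $\rho$.

Suppose that $L_\lambda(\beta)\le L_\lambda(\hat\beta)$. Put $h=\beta-\hat\beta$ and $H=\|h\|_2^2+a\lambda\|h_{\mathcal N}\|_1$. By (A.1), $\sum_jD_j\ge\rho\delta\|h_{\mathcal N}\|_1-\rho t\|h\|_2^2$. Integrating $\varphi'$ over $[0,1]$ and using (A.3), we find

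$$0\ge2\{L_\lambda(\beta)-L_\lambda(\hat\beta)\}\ge\rho H-\tau\|h\|_1^2.\tag{A.4}$$

Lemma 1 gives $L_\lambda(\beta)\le L_\lambda(\hat\beta)\le L_\lambda(0)=0$, so $\sum_jJ_\lambda(|\beta_j|)\le1/(2\hat v)$ by (2.3). Condition (J) gives $J_\lambda(t)\ge\lambda\min\{t,a\lambda\}/2$, and hence $t/(t+a\lambda)\le2J_\lambda(t)/(a\lambda^2)$. Since $h_{\mathcal N}=\beta_{\mathcal N}$, the Cauchy–Schwarz inequality yields

$$\|h\|_1^2\le H\Big(q+\sum_{j\in\mathcal N}\frac{|h_j|}{|h_j|+a\lambda}\Big)\le HB,\qquad B=q+\frac1{a\hat v\lambda^2}.$$

The quantity $\tau B$ does not depend on $\beta$, and it is $o_P(1)$ by (3.3). On the event $\tau B<\rho$, (A.4) forces $H=0$, that is, $\beta=\hat\beta$. □

A bound on the total penalty is combined with a restricted eigenvalue condition in a similar way by Chen *et al.* (2026), who impose the bound as a constraint. Here it follows from (2.3).
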